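# Two-Sided Approximations for the Whole Loading History of a Grid Obstacle Problem in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider obstacle problems for a symmetric, uniformly elliptic M-matrix with bounded stencil on an arbitrary subset of a cubic grid with $N$ points, in any fixed dimension. The two classical monotone active set schemes, one from above and one from below, may take a number of steps that grows like a power of $N$. We prove that, up to a tolerance $\varepsilon$ in the load, all steps of either scheme together can be carried out deterministically in $N\,\mathrm{polylog}(N/\varepsilon)$ arithmetic operations for polynomially bounded data. The same work encloses the solutions and the coincidence sets for all loads on a monotone linear path. Monotone local changes of the load can be followed on-line at polylogarithmic amortized cost. As an application, the twist angles at which the individual grid-points of an elastic-plastic bar yield are all obtained in nearly linear time.

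**AMS 2020 Subject Classification:** Primary: 65K15, Secondary: 65N55, 65Y20, 90C33

## 0. Introduction

The subject of this paper is the discrete obstacle problem $\min(Au-f,\,u-\Psi)=0$ for an elliptic difference operator $A$ on a grid with $N$ points. HOPPE [15] enclosed its solution between two monotone sequences. His Scheme I, a variant of the feasible direction method of KIRSTEN and TICHATSCHKE [16], descends from a supersolution and enlarges the active set. His Scheme II, now known as the primal-dual active set method [14] (see also [3]), ascends from a subsolution. In both, every step requires a reduced linear system, which is solved by multi-grid cycles.

Even with an optimal linear solver, each step then costs a sweep over the grid, and there are many steps. Scheme I generically needs one step for each point of the coincidence set, so that its work is of order $N^2$. Scheme II typically peels off one layer of grid-points per step, and its step count doubles with each refinement [21]. The usual remedy is to take fewer steps, by nested iteration or by nonlinear multi-grid methods (cf. [13]). For a single load and a graph Laplacian, a randomized algorithm with nearly linear work is due to CHEN, PENG and WANG [4].

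However, the steps of Scheme I are not wasted. As is familiar from parametric pivoting [7], [20], its iterates solve the obstacle problems for a one-parameter family of loads, and they mark exactly the loads at which the coincidence set changes. In plasticity or in Hele-Shaw flow this evolution of the free boundary is the real object of interest. We therefore keep all steps and make each of them cheap. For symmetric, uniformly elliptic M-matrices with bounded stencil and polynomially bounded data, and with a tolerance $\varepsilon$ in the load, we prove the following.

* The whole path of Scheme I, with all its coincidence sets, can be computed in $N\,\mathrm{polylog}(N/\varepsilon)$ operations. Afterwards the solution at any point and for any load on the path is enclosed in polylogarithmic time (Theorem 1.1).
* All steps of Scheme II, started at the obstacle, can be carried out within the same bound (Theorem 1.2).
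* Decreasing resp. increasing loads can be processed on-line at polylogarithmic amortized cost per changed value (Theorems 1.1, 1.2).
* After a small random perturbation of the load, the computed active sets are with high probability exactly those of the two schemes. For Scheme I this requires a strictly positive initial residual (Corollary 1.1).

To our knowledge, no nearly linear bound for the whole path, for all iterates of Scheme II, or for the on-line problem was known in dimension two or higher. The grid structure matters: the same result on the path for arbitrary sparse symmetric M-matrices would count the triangles of a graph in nearly linear time (Theorem 3.1).

There are two difficulties. First, a change of the active set at one point alters the solution of the reduced system everywhere. We use a multi-level representation of the inverse in which only polylogarithmically many numbers change, whatever the shape of the active set. It adapts the block-averaging decomposition of lattice Green's functions of BAŁABAN [2], with decay estimates after COMBES and THOMAS [5], and it is related to the multi-resolution solver of OWHADI [19]. The closest work on updating is that of MINDEN, DAMLE, HO and YING [17], who update hierarchical factorizations of integral operators in polylogarithmic time under assumptions on the attainable compression. For the dynamic maintenance of approximate effective resistances see [11], [12].

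Second, the points which change their status next must be found without inspecting all of them. Here the monotonicity of the iterates is decisive. It excludes cancellation, so that a weighted sum over a coarse cell controls every point in that cell. Related devices occur in distributed threshold monitoring [6] and in the detection of large changes within interior point methods [10].

## 1. The Iterative Schemes

Let $\Lambda=\{1,\dots,n\}^d$ with $n=2^l$, $l\ge1$, $N=n^d$, and let $\Omega\subseteq\Lambda$ be arbitrary. Grid-functions on $\Omega$ are extended by zero. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar product and norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the spectral norm. Inequalities hold pointwise, numbers are identified with constant functions on $\Omega$, and distances in $\mathbb Z^d$ refer to the maximum norm.

Throughout Sections 1 and 2, $A=(a_{xy})_{x,y\in\Omega}$ is a symmetric matrix such that, for some $\rho\ge1$ and $0<\alpha\le1$,

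$$a_{xx}\le1,\qquad a_{xy}\le0\ \ (x\ne y),\qquad a_{xy}=0\ \text{ if }\operatorname{dist}(x,y)>\rho, \tag{1.1}$$

$$(Av,v)\ge\alpha\sum_{x\in\mathbb Z^d}\sum_{i=1}^d\big(v(x+e_i)-v(x)\big)^2\quad\text{for all } v \text{ on }\Omega. \tag{1.2}$$

After multiplication by a scalar, this covers the standard $(2d+1)$-point scheme for $-\operatorname{div}(a\nabla u)$ with Dirichlet data and any coefficient between two positive constants. No regularity of the coefficient or the domain is needed. The positive constants $C$, $c$ and those in $O(\cdot)$ depend only on $d,\rho,\alpha$. Work is measured in exact arithmetic operations, comparisons and memory accesses.

By (1.2) and the discrete Friedrichs inequality, $(Av,v)\ge\alpha n^{-2}|v|^2$. Hence $A$ is a positive definite M-matrix, $|a_{xy}|\le1$, and the absolute row sums of $A$ are at most $C$. The matrix $J=\mathrm{Id}-A$ is nonnegative with eigenvalues below $1$, so $\|J\|<1$ by the Perron–Frobenius theorem.

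For $F\subseteq\Omega$ let $G_F$ be the inverse of the principal submatrix $A_{FF}$, extended by zero. Thus $G_Fg$ solves the reduced system with inactive set $F$. The entries of $G_F$ are nonnegative, and

$$|G_Fg|_\infty\le\kappa|g|_\infty,\qquad \kappa=n^2\sqrt N/\alpha. \tag{1.3}$$

The signs of $G_F$ and $A$ give the maximum principle

$$Av\ge0\text{ on }F,\quad v\ge0\text{ on }\Omega\setminus F\quad\Longrightarrow\quad v\ge0. \tag{1.4}$$

Passing to $u-\Psi$ for a lower obstacle, or to $\Psi-u$ for an upper one, we may assume that the constraint is $u\ge0$. For a load $g$ we denote by $u(g)$ the unique solution of

$$\min(Au-g,\,u)=0$$

and by $I(g)=\{x\in\Omega\mid u(g)(x)=0\}$ its coincidence set. The function $z(g)=Ju(g)+g$ has positive part $u(g)$ and negative part $Au(g)-g$. Part (i) of the following lemma restates [15; Lemmas 1.1, 1.2].

**Lemma 1.1:** (i) *If $v\ge0$ and $Av\ge g$, then $v\ge u(g)$. If $\min(Av-g,v)\le0$, then $v\le u(g)$. In particular, $G_Fg\le u(g)$ for every $F$.*

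(ii) *$u(g')\le u(g)+\kappa|(g'-g)^+|_\infty$. In particular, $u(g)$ is monotone in $g$.*

(iii) *For $\varepsilon\ge0$ we have $z(g+\varepsilon)\ge z(g)+\varepsilon$. If $u(g)(x)\le\varepsilon$, then $x\in I(g-\varepsilon)$. If $(Au(g)-g)(x)<\varepsilon$, then $x\notin I(g+\varepsilon)$.*

**Proof:** For (i), apply (1.4) to $v-u(g)$ with $F=\Omega\setminus I(g)$, resp. to $u(g)-v$ with $F=\{v>0\}$. For (ii), apply (i) with the load $g'$ to $v=u(g)+A^{-1}(g'-g)^+$. The inequality in (iii) follows from (ii) and $J\ge0$. It implies the other two assertions, because $I(g)=\{z(g)\le0\}$. ■

In this notation the first scheme of [15] for the load $f$ reads as follows.

**Scheme I:**

Step 1: Choose $u^0\ge0$ with $r=Au^0-f\ge0$, and set $\nu=0$.

Step 2: Compute $\bar u=G_Ff$ for $F=\{u^\nu>0\}$. If $\bar u=u^\nu$, stop.

Step 3: Set $u^{\nu+1}=u^\nu+\vartheta(\bar u-u^\nu)$ with the largest $\vartheta\le1$ for which $u^{\nu+1}\ge0$. Increase $\nu$ and go to Step 2.

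**Lemma 1.2:** *Let $g(t)=f+(1-t)r$. The polygon through the iterates of Scheme I is the curve $u(g(t))$, $0\le t\le1$, and the active sets $\{u^\nu=0\}$ are precisely the sets $I(g(t))$, $0\le t\le1$.*

**Proof:** Clearly $u^0=u(g(0))$. Suppose $u^\nu=u(g(t_\nu))$, so that $u^\nu=G_Fg(t_\nu)$. The point with step length $\vartheta$ is $v=G_Fg(t)$, where $t=t_\nu+\vartheta(1-t_\nu)$. As $t$ grows, $v$ and $g(t)$ do not increase. By (1.1) the residual $Av-g(t)$ therefore stays nonnegative on $\Omega\setminus F$, and it vanishes on $F$. Hence $v=u(g(t))$ as long as $v\ge0$. Since $v$ is affine in $t$, it is positive on $F$ until the end of the step. If $\bar u=u^\nu$, then $v$ is constant up to $t=1$. ■

For the second scheme put $\lambda(F,g)=AG_Fg-g$. We include a tolerance $\varepsilon\ge0$ in its description.

**Scheme II:**

Step 1: Set $F_0=\emptyset$ and $\nu=0$.

Step 2: The current iterate is $G_{F_\nu}f$. Choose $F_{\nu+1}\supseteq F_\nu$ such that $\lambda(F_\nu,f)<0$ on $F_{\nu+1}\setminus F_\nu$ and $\lambda(F_\nu,f)\ge-\varepsilon$ on $\Omega\setminus F_{\nu+1}$.

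Step 3: If $F_{\nu+1}=F_\nu$, stop. Otherwise increase $\nu$ and go to Step 2.

Any such sequence, continued as a constant after the stop, is called an *$\varepsilon$-run*. The $0$-run is unique, and we denote its iterates by $u^\nu(f)$ and its active sets $\Omega\setminus F_\nu$ by $I^\nu(f)$. By the next lemma $u^\nu(f)>0$ on $F_\nu$, so that $I^{\nu+1}(f)=\{u^\nu\le Au^\nu-f\}$. Thus the $0$-run is Scheme II of [15] started at the obstacle.

We call $(F,g)$ *admissible* if $G_Fg>0$ on $F$.

**Lemma 1.3:** (i) *Let $F\subseteq F'$ and $g\le g'$. If $(F,g)$ is admissible and $\lambda(F,g)<0$ on $F'\setminus F$, then $(F',g')$ is admissible. Whenever $(F',g')$ is admissible,*

$$G_Fg\le G_{F'}g',\qquad \lambda(F',g')\le\lambda(F,g)-(g'-g)\ \text{ on }\Omega\setminus F'. \tag{1.5}$$

(ii) *If $(F,g)$ is admissible and $\lambda(F,g)\ge-\varepsilon$, then $u(g-\varepsilon)\le G_Fg\le u(g)$ and $I(g)\subseteq\Omega\setminus F\subseteq I(g-\varepsilon)$.*

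(iii) *Every $\varepsilon$-run satisfies, for all $\nu$,*

$$I^\nu(f)\subseteq\Omega\setminus F_\nu\subseteq I^\nu(f-\varepsilon),\qquad u^\nu(f-\varepsilon)\le G_{F_\nu}f\le u^\nu(f). \tag{1.6}$$

**Proof:** (i) Let $v=G_Fg$ and $v'=G_{F'}g'$. Then $v'-v=G_{F'}\big(g'-g-\lambda(F,g)\big)$. Under the first hypothesis this is nonnegative, and it is positive on $F'\setminus F$ because $G_{F'}$ has a positive diagonal on $F'$. So $(F',g')$ is admissible. If $(F',g')$ is admissible, then (1.4) gives $v'\ge v$. Outside $F'$ both functions vanish, so that $A(v'-v)\le0$ there. This proves (1.5).

(ii) This follows from Lemma 1.1 (i), since $F=\{G_Fg>0\}$.

(iii) By (i), all pairs occurring in a run are admissible. Suppose the inclusions hold for $\nu$. Then (1.5) gives the inequalities between the iterates. By (1.5), a point of $I^\nu(f)$ which is released in the $\varepsilon$-run has a negative multiplier also in the $0$-run for $f$, and is released there. Again by (1.5), a point of $\Omega\setminus F_\nu$ which is released in the $0$-run for $f-\varepsilon$ has $\lambda(F_\nu,f)<-\varepsilon$, and belongs to $F_{\nu+1}$. This proves the inclusions for $\nu+1$. ■

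A *loading history* is a sequence $g_0,\dots,g_m$ with $|g_i|_\infty\le K$, where $K\ge1$ is known. The load $g_0$ is given in full. Each later load is given by the nonempty list of its changed values, and $M$ is the total length of these lists. We denote the piecewise linear interpolant by $g(t)$, $0\le t\le m$. An algorithm is *on-line* if it finishes its work for $t\le i$ before it reads $g_{i+1}$. For $0<\varepsilon<1$ we put

$$L=\log_2\big((N+M)K/\varepsilon\big).$$

We can now state the main results. They are proved in Section 2.

**Theorem 1.1:** *Assume* (1.1), (1.2), *and let $g_0\ge g_1\ge\dots\ge g_m$. A deterministic on-line algorithm with $O((N+M)L^{6d+5})$ operations computes numbers $\tilde\tau(x)\in[0,m]\cup\{\infty\}$ such that the sets $\tilde I(t)=\{x\in\Omega\mid\tilde\tau(x)\le t\}$ satisfy*

$$I(g(t)+\varepsilon)\subseteq\tilde I(t)\subseteq I(g(t)-\varepsilon)\qquad\text{for all }t\in[0,m]. \tag{1.7}$$

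*For any $x$ and any real $t$ already reached, an interval of length $\varepsilon$ containing $u(g(t))(x)$ is then obtained in $O(L^{6d+3})$ operations.*

By Lemma 1.2, the case $m=1$, $g_0=f+r$, $g_1=f$, in which $M\le N$, is the entire run of Scheme I.

**Theorem 1.2:** *Assume* (1.1), (1.2), *and let $f=g_0\le g_1\le\dots\le g_m$. A deterministic on-line algorithm with $O((N+M)L^{6d+5})$ operations does the following.*

(i) *It computes the increments $F_{\nu+1}\setminus F_\nu$ of a complete $\varepsilon$-run of Scheme II for $f$, so that* (1.6) *holds for all $\nu$.*

(ii) *It maintains a set $\tilde I$ which satisfies $I(g_i)\subseteq\tilde I\subseteq I(g_i-\varepsilon)$ when $g_i$ has been processed.*

*Any value of an iterate $G_{F_\nu}f$ or of a solution $u(g_i)$ already reached is then enclosed in an interval of length $\varepsilon$ in $O(L^{6d+3})$ operations.*

Now let $g(t)=f+(1-t)r$, $t\in\mathbb R$, with $r\ge r_0>0$. By Lemma 1.1 the function $t\mapsto z(g(t))(x)$ is continuous and decreases at least at the rate $r_0$. Its unique zero $\tau(x)$ is the *contact time* of $x$: we have $x\in I(g(t))$ iff $t\ge\tau(x)$.

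**Corollary 1.1:** *Let $r\ge r_0>0$, and apply Theorem 1.1 to $g_0=f+r$, $g_1=f$.*

(i) *For every $x$, the projections of $\tilde\tau(x)$ and $\tau(x)$ onto $[0,1]$ differ by at most $\varepsilon/r_0$.*

(ii) *Let $f=f_0+\xi$, where $f_0$ and $r$ are fixed, $f_0+r\ge0$, and the values $\xi(x)$ are independent and uniform in $[0,\sigma]$. Let $K$ bound all possible loads $f$, $f+r$. With probability at least $1-N^CK\varepsilon/(r_0\sigma)$, the sets $\tilde I(t)$ are exactly the active sets of Scheme I started at $A^{-1}(f+r)$, and the run computed in Theorem 1.2 is exactly the $0$-run for $f$.*

**Proof:** Put $\varepsilon_1=\varepsilon/r_0$. Since $g(t-\varepsilon_1)\ge g(t)+\varepsilon$ and $g(t+\varepsilon_1)\le g(t)-\varepsilon$, (1.7) gives

$$\tau(x)\le t-\varepsilon_1\ \Longrightarrow\ x\in\tilde I(t)\ \Longrightarrow\ \tau(x)\le t+\varepsilon_1,\qquad 0\le t\le1.$$

This proves (i). It also proves the assertion on Scheme I whenever the contact times are more than $2\varepsilon_1$ apart from each other and from $0$ and $1$.

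To estimate the probability of this event, fix $x$. Let $u^x(t)$ and $\tau^x(y)$ be the solution and the contact times of the problem on $\Omega\setminus\{x\}$. They do not depend on $f(x)$. For $t\ge\tau(x)$ we have $u(g(t))=u^x(t)$. Hence $\tau(y)\ge\tau(x)$ implies $\tau(y)=\tau^x(y)$, and the function $\zeta(t)=(Ju^x(t)+g(t))(x)$ vanishes at $\tau(x)$.

The function $\zeta$ has Lipschitz constant at most $C\kappa K$, and $\zeta(t)-f(x)$ does not depend on $f(x)$. Let $t^*$ be one of $0$, $1$, $\tau^x(y)$, and condition on all other values of $f$. Then $|\tau(x)-t^*|\le2\varepsilon_1$ confines $f(x)$ to an interval of length $C\kappa K\varepsilon_1$. Summation over $x$ and $t^*$ bounds the probability of failure by $CN^2\kappa K\varepsilon_1/\sigma$.

For Scheme II, the laws of $f$ and $f-\varepsilon$ have total variation distance at most $N\varepsilon/\sigma$. Since $I^\nu(f)\subseteq I^\nu(f-\varepsilon)$, a given point lies in the difference of these sets with probability at most $N\varepsilon/\sigma$. We sum over all points and $1\le\nu\le N$ and use (1.6) and $r_0\le2K$. ■

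**Remark 1.1:** The work depends on $\varepsilon$ only through $L$. For polynomially bounded $K$ and $1/r_0$, both $\sigma$ and the probability of failure can therefore be any fixed negative power of $N$, at a cost of $O(N\log^{6d+5}N)$ with a constant depending on the exponents.

## 2. The Multi-Grid Algorithms

We begin with the reduced systems. Let $\Lambda_k$, $0\le k\le l$, be the partition of $\Lambda$ into dyadic cubes of side $2^k$, so that level $0$ is the finest. Our first aim is the following result.

**Theorem 2.1:** *Let $K'\ge1$, $0<\delta<1$ and $L'=\log_2(NK'/\delta)$. Consider a set $F\subseteq\Omega$ and grid-functions $b,w$ on $\Omega$ which remain bounded by $K'$. Put $z=JG_Fb+b$, so that*

$$z=G_Fb\ \text{ on }F,\qquad z=-\lambda(F,b)\ \text{ on }\Omega\setminus F.$$

*After a set-up of $O(NL'^{\,6d+2})$ operations, each of the following tasks takes $O(L'^{\,6d+2})$ operations in the worst case:*

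(i) *to insert a point into $F$, to delete a point from $F$, or to change one value of $b$ or $w$;*

(ii) *to compute $\sum_{x\in B}w(x)z(x)$ for a given dyadic cube $B$ with error at most $\delta$.*

Unlike the method in [15], ours has no active sets on the coarse grids. Instead we add a mass term which acts on the mean values over the cubes of one level, and we move this term from level to level.

The restriction from level $k$ to level $k+1$ is $(Rv)(B)=2^{-d/2}\sum v(B')$, summed over the $2^d$ children $B'$ of $B$. On level $l$ we set $R=0$. Let $R_k$ be the composite restriction from level $0$ to level $k$. Then $Q_k=R_k^TR_k$ is the orthogonal projection which takes mean values over the cubes of $\Lambda_k$, and $Q_{l+1}=0$. We extend $A$ by zero to $\Lambda$ and define

$$A_k=A+4^{-k}Q_k,\qquad 0\le k\le l+1.$$

For $v$ supported in $\Omega$, (1.2) and the discrete Poincaré inequality on each cube give $(Av,v)\ge\alpha4^{-k}|v-Q_kv|^2$. For $k=l+1$ the same bound follows from the Friedrichs inequality. Hence

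$$(A_kv,v)\ge\alpha4^{-k}|v|^2. \tag{2.1}$$

Let $H_k$ be the inverse of $(A_k)_{FF}$, extended by zero, so that $H_{l+1}=G_F$. On the levels $0\le k\le l$ we put

$$S_k=4^{-k}R_kH_kR_k^T,\qquad T_k=R_kH_k,\qquad E=\mathrm{Id}-\tfrac14R^TR.$$

The spectrum of $E$ lies in $[3/4,1]$, and $T_0=S_0=H_0$. The point of the next lemma is that its constants do not depend on $F$.

**Lemma 2.1:** *We have $\|E^{1/2}S_kE^{1/2}\|\le\theta:=(1+\alpha/4)^{-1}$. With $Z_k=(\mathrm{Id}-S_kE)^{-1}$,*

$$S_{k+1}=\tfrac14RZ_kS_kR^T,\qquad T_{k+1}=RZ_kT_k\qquad(0\le k<l), \tag{2.2}$$

$$G_F=S_0+\sum_{k=0}^l4^{-k}\,T_k^TEZ_kT_k. \tag{2.3}$$

*Moreover, for some $\gamma=\gamma(d,\rho,\alpha)>0$,*

$$|S_k(B,B')|\le\tfrac2\alpha\exp\big(-\gamma2^{-k}\operatorname{dist}(B,B')\big),\qquad B,B'\in\Lambda_k. \tag{2.4}$$

**Proof:** Put $X=2^{-k}E^{1/2}R_k$. Then $A_k-A_{k+1}=X^TX$. For $v$ supported in $F$, (2.1) gives
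$$|Xv|^2\le4^{-k}|v|^2\le\tfrac4\alpha(A_{k+1}v,v),$$
and therefore $|Xv|^2\le\theta(A_kv,v)$. This means $\|XH_kX^T\|\le\theta$, which is the first assertion. In particular, $Z_k$ exists.

The resolvent identity reads

$$H_{k+1}-H_k=4^{-k}H_kR_k^TER_kH_{k+1}.$$

Multiplying by $R_k$ we obtain $(\mathrm{Id}-S_kE)R_kH_{k+1}=T_k$, that is, $R_kH_{k+1}=Z_kT_k$. This gives (2.2). It also gives $H_{k+1}-H_k=4^{-k}T_k^TEZ_kT_k$, and (2.3) follows by summation.

For (2.4) let $\chi(x)=\gamma2^{-k}\operatorname{dist}(x,B')$ with $\gamma\rho\le1$, and let $D=\operatorname{diag}(e^{\chi})$. By symmetry,

$$(DA_kD^{-1}v,v)=\sum_{x,y}(A_k)_{xy}\cosh\big(\chi(x)-\chi(y)\big)\,v(x)v(y).$$

We have $|\chi(x)-\chi(y)|\le\gamma\rho2^{-k}$ if $a_{xy}\ne0$, and $|\chi(x)-\chi(y)|\le\gamma$ if $(Q_k)_{xy}\ne0$. Both $A$ and $Q_k$ have bounded absolute row sums. So the expression above differs from $(A_kv,v)$ by at most $C\gamma^24^{-k}|v|^2$. For small $\gamma$ and $v$ supported in $F$, it is at least $\frac\alpha24^{-k}|v|^2$ by (2.1). Hence $\|DH_kD^{-1}\|\le2\cdot4^k/\alpha$.

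Let $e_B$ be the indicator function of $B$, normalized to length one. Since $De_{B'}=e_{B'}$,
$$S_k(B,B')=4^{-k}\big(D^{-1}e_B,\;DH_kD^{-1}e_{B'}\big),$$
and (2.4) follows. ■

We now make the recursion local. For an integer $p\ge1$ and a matrix $Y$ on level $k$, let $[Y]_p$ arise from $Y$ by deleting all entries with $\operatorname{dist}(B,B')>p2^k$. Let $P$ be the coordinate projection onto $F$, and define

$$\tilde S_0=\sum_{j=0}^{p-1}2^{-j-1}(PJP)^jP,\qquad \tilde Z_k=\sum_{j=0}^{p-1}(\tilde S_kE)^j,\qquad \tilde S_{k+1}=\big[\tfrac14R\tilde Z_k\tilde S_kR^T\big]_p. \tag{2.5}$$

Put $\tilde T_0=\tilde S_0$ and $\tilde T_{k+1}=R\tilde Z_k\tilde T_k$. Let $\tilde G$ be the right-hand side of (2.3) formed with these matrices.

**Lemma 2.2:** *If $p\ge Cl$, then $\|\tilde G-G_F\|\le N^Ce^{-cp}$ for every $F\subseteq\Omega$.*

**Proof:** Let $\|\cdot\|_{\rm Fr}$ be the Frobenius norm and $\epsilon_k=\|\tilde S_k-S_k\|_{\rm Fr}$. Since $(A_0)_{FF}=2\,\mathrm{Id}-J_{FF}$ and $\|J\|<1$, we have $\epsilon_0\le\sqrt N2^{-p}$.

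Suppose $\epsilon_k\le(1-\theta)/2$, and put $\theta_1=(1+\theta)/2$. Then $\|E^{1/2}\tilde S_kE^{1/2}\|\le\theta_1$, so that $\|(\tilde S_kE)^j\|\le2\theta_1^j$. Thus $\tilde S_k$, $\tilde Z_k$, $Z_k$ and $(\mathrm{Id}-\tilde S_kE)^{-1}$ have spectral norm at most $C$. The resolvent identity and the tail of the Neumann series give

$$\|\tilde Z_k-Z_k\|_{\rm Fr}\le C\epsilon_k+C\sqrt N\theta_1^p.$$

The operation $[\cdot]_p$ does not increase the Frobenius norm, and $\|[S_{k+1}]_p-S_{k+1}\|_{\rm Fr}\le CNe^{-\gamma p}$ by (2.4). Comparing (2.5) with (2.2) we obtain

$$\epsilon_{k+1}\le C\epsilon_k+CNe^{-cp}.$$

Since $C^l$ is a fixed power of $N$, induction gives $\epsilon_k\le N^Ce^{-cp}$ on all levels. For $p\ge Cl$ this bound keeps the hypothesis $\epsilon_k\le(1-\theta)/2$ in force.

Finally, each of the $l+2$ terms of $\tilde G$ is a product of $O(l)$ factors of norm at most $C$, and each factor differs from the exact one by at most $N^Ce^{-cp}$. ■

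**Proof of Theorem 2.1:** Take $p=\lceil CL'\rceil$. For a grid-function $g$ write
$$y_k(g)=\tilde T_kg,\qquad \hat y_k(g)=4^{-k}E\tilde Z_ky_k(g).$$
For $B\in\Lambda_j$ put $g_B=J(w1_B)$. The required sum equals $(w1_B,b)+(g_B,G_Fb)$. Since $|g_B||b|\le NK'^2$, Lemma 2.2 shows that replacing $G_F$ by $\tilde G$ changes it by at most $\delta$. After this replacement it equals

$$\sigma_B+\sum_{k>j}\big(y_k(g_B),\hat y_k(b)\big), \tag{2.6}$$

where
$$\sigma_B=(w1_B,b)+(g_B,y_0(b))+\sum_{k\le j}\big(y_k(g_B),\hat y_k(b)\big).$$
We show how to evaluate (2.6) exactly.

*Locality.* The matrix $\tilde S_k$ couples cubes at distance $O(p2^k)$, and $\tilde Z_k$ couples cubes at distance $O(p^22^k)$. A row of $\tilde Z_k$ or $\tilde S_{k+1}$ is computed in $O(p^{3d+1})$ operations from the rows of $\tilde S_k$ within distance $O(p^22^k)$. A row of $\tilde S_0$ costs no more. Given these rows, an entry of $y_0(g)$ is computed from $g$, and an entry of $y_{k+1}(g)$ or $\hat y_k(g)$ from $y_k(g)$, in $O(p^{2d})$ operations.

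The distances add up to a geometric series over the levels. So there is a number $\omega=O(p^2)$ with the following property. Call $B'\in\Lambda_k$ *near* a set if its distance from that set is at most $\omega2^k$. Then the rows of $\tilde S_k,\tilde Z_k$ at $B'$ and the entries of $y_k(b),\hat y_k(b),y_k(g_B)$ at $B'$ depend on the data $F,b,w$ at a point $x$ only if $B'$ is near $x$. Moreover, $y_k(g_B)$ vanishes at the cubes which are not near $B$. The same holds for $g_B$ on level $0$.

*Set-up.* We store all $\tilde S_k,\tilde Z_k,y_k(b),\hat y_k(b)$. For each $B\in\Lambda_j$ we also store $\sigma_B$, and the entries near $B$ of $g_B$ and of $y_k(g_B)$, $k\le j$. There are $N2^{-jd}$ such cubes $B$, and $O(\omega^d2^{(j-k)d})$ cubes of level $k$ are near each of them. This makes $O(l^2\omega^dN)$ vector entries, and the set-up takes $O(NL'^{\,4d+2})$ operations.

*Task* (i). A change at $x$ affects only $O(\omega^d)$ cubes on each level $k$. If such a cube is also near some $B\in\Lambda_j$ with $j\ge k$, then $\operatorname{dist}(x,B)\le(2\omega+1)2^j$. This leaves $O(\omega^d)$ cubes $B$ on each level $j$. Altogether $O(l\omega^d)$ matrix rows and $O(l^2\omega^{2d})$ vector entries are affected, and we recompute them from fine to coarse. In the numbers $\sigma_B$ only $O(l^2\omega^{2d})$ products change; we subtract the old products and add the new ones. The work is
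$$O\big(l\omega^dp^{3d+1}+l^2\omega^{2d}p^{2d}\big)=O(L'^{\,6d+2}).$$
All stored numbers are functions of the current data alone, so truncation errors do not accumulate over the updates.

*Task* (ii). For $k>j$ the vector $y_k(g_B)$ has $O(\omega^d)$ nonzero entries. We compute these vectors successively from $y_j(g_B)$ and evaluate (2.6) in $O(l\omega^dp^{2d})$ operations. ■

**Remark 2.1:** A second copy of the structure with $w=1$ provides point values of $z$. By linearity, two copies with right-hand sides $b^0,b^1$ serve for all right-hand sides $b^0-tb^1$, $0\le t\le1$. A change of $t$ then requires no update.

We turn to the search for the points which change their status. It proceeds in rounds $i=0,1,2,\dots$ and watches a set $V$, initially $\Omega$. In round $i$ a *slack* $s_i$ is given on $V$, and some points are *reported* and leave $V$ for good. We assume

$$s_0\le K_1,\qquad s_{i+1}\le s_i\ \text{ on the remaining set }V, \tag{2.7}$$

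where $K_1\ge1$. The slack may depend on the outcome of earlier rounds.

The search maintains weights $w\ge0$ which vanish outside $V$, and a number $c_B$ for each dyadic cube. It has access to the slack only through *queries*. These return a value $s_i(x)$, or a sum $\Sigma(B)=\sum_{x\in B}w(x)s_i(x)$, with error at most $\delta$. For a threshold $0<\mu\le1/2$ we require

$$\eta=\frac1{8(l+1)},\qquad \delta\le\min(\mu/8,\ \eta/4). \tag{2.8}$$

**reset**$(x)$: Query $s_i(x)$, with result $\tilde s$. If $\tilde s\le2\mu$, report $x$, remove it from $V$ and set $w(x)=0$. Otherwise set $w(x)=1/\tilde s$.

**scan**$(B)$:

Step 1: Query $\Sigma(B)$. If the result exceeds $c_B-\eta$, return.

Step 2: Otherwise $B$ is said to be *opened*. If $B=\{x\}$, call reset$(x)$. If not, call scan for each child of $B$.

Step 3: Query $\Sigma(B)$ with the new weights and store the result as $c_B$.

In round $0$ we reset all points of $\Omega$ and then perform Step 3 for all cubes; this counts as an opening of every cube. Each later round consists of the call scan$(\Lambda)$. Since $2\delta<\eta$, a cube without points of $V$ is not opened in a later round.

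**Lemma 2.3:** *Under* (2.7) *and* (2.8) *the following holds.*

(i) *A point reported in round $i$ has $s_i(x)\le3\mu$.*

(ii) *At the end of round $i$, every $x\in V$ satisfies $3/4\le w(x)s_i(x)\le2$ and $w(x)<1/(2\mu)$. In particular, $s_i(x)>\mu$.*

(iii) *The number of openings in all rounds together is $O(Nl^2\log(2K_1/\mu))$. Each opening and each round causes $O(1)$ queries and changes of weights.*

**Proof:** Assertion (i) and the bound on $w$ are immediate. If a reset keeps $x$ in $V$, then $|w(x)s_i(x)-1|\le1/16$ at that moment. Together with (2.7) this gives the upper bound in (ii).

For the lower bound let $\{x\}=B_0\subset B_1\subset\dots\subset B_l=\Lambda$ be the dyadic cubes containing $x$. Let $i_j\le i$ be the last round in which $B_j$ was opened, and put $i_{l+1}=i$. A cube other than $\Lambda$ is scanned exactly when its parent is opened, so $i_0\le i_1\le\dots\le i_{l+1}$. The weights in $B_j$ have not changed since $c_{B_j}$ was stored in round $i_j$. If $i_j<i_{j+1}$, then $B_j$ was scanned but not opened in round $i_{j+1}$. Hence in all cases

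$$\sum_{y\in B_j}w(y)\big(s_{i_j}(y)-s_{i_{j+1}}(y)\big)\le\eta+2\delta\le\tfrac32\eta.$$

By (2.7) every term is nonnegative, so the bound holds for the term $y=x$ alone. Summing over $j=0,\dots,l$ gives $w(x)(s_{i_0}(x)-s_i(x))\le3/16$. Therefore $w(x)s_i(x)\ge15/16-3/16=3/4$.

For (iii) put $\Phi_i(x)=\ln\max(s_i(x),\mu/2)$ up to and including the round in which $x$ is reported, and keep it constant afterwards. This quantity never increases, and its total decrease is at most $\ln(2K_1/\mu)$. Let $i<i'$ be the rounds of two successive openings of a cube $B$. With the weights valid between them,

$$\sum_{x\in B}w(x)\big(s_i(x)-s_{i'}(x)\big)\ge\eta-2\delta\ge\eta/2.$$

For each point with $w(x)>0$ we claim that

$$\min\big(1,\ w(x)(s_i(x)-s_{i'}(x))\big)\le2\big(\Phi_i(x)-\Phi_{i'}(x)\big).$$

If $s_{i'}(x)\ge\mu/2$, this follows from $\ln(s_i/s_{i'})\ge(s_i-s_{i'})/s_i$ and $ws_i\le2$. Otherwise the right-hand side exceeds $2\ln2>1$, because $s_i(x)>\mu$.

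Consequently the sum of $\Phi$ over $B\cap\Omega$ drops by at least $\eta/4$ between the two openings. The cubes of one level are disjoint, so each level has at most $4N\eta^{-1}\ln(2K_1/\mu)$ openings after round $0$. ■

It remains to combine the search with Theorem 2.1. In both of the following proofs, the data passed to Theorem 2.1, as well as $K_1$, $1/\mu$ and $1/\delta$, are at most $(NK/\varepsilon)^C$. Hence each update or query takes $O(L^{6d+2})$ operations, and there are $O(NL^3)$ openings.

To give access to earlier states, we append each change of a memory cell, with a time stamp, to an array attached to that cell (cf. [8]). By binary search, a query can then be answered for any earlier state in $O(L^{6d+3})$ operations.

**Proof of Theorem 1.1:** We may assume $g_0\ge0$. Otherwise we put the constant load $K$ in front of the history, which adds at most $N$ changes, and give the time $0$ to all points activated on this first segment. Put $r_i=g_i-g_{i+1}\ge0$. With a sufficiently large constant $C_0$ let
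$$\mu=\frac{\varepsilon}{C_0\kappa},\qquad \delta=\min\Big(\frac{\mu}{C_0\kappa},\ \frac\eta4\Big).$$

A point which comes close to the obstacle will be frozen at almost its current height. The state of the algorithm consists of $t$, an inactive set $F$, and frozen values $\varphi$ supported in $\Omega\setminus F$. It represents the grid-function

$$v=\varphi+G_F\big(g(t)-A\varphi\big).$$

We start with $t=0$, $F=\Omega$, $\varphi=0$ and proceed as follows.

Step 1: Perform a round of the search with $V=F$ and slack $v$. Let $Y$ be the set of reported points.

Step 2: Query $v(x)$ for all $x\in Y$, with results $\tilde v(x)$. Then set $\varphi(x)=\max(0,\tilde v(x)-\delta)$ and $\tilde\tau(x)=t$ for $x\in Y$, and remove $Y$ from $F$.

Step 3: If $t=m$, stop. Otherwise let $i=\lfloor t\rfloor$, and compute $q=\sum_xw(x)(G_Fr_i)(x)$ with error at most $\delta$. With the result $\tilde q$, increase $t$ by
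$$\Delta=\min\Big(i+1-t,\ \frac1{8\max(1,\tilde q)}\Big)$$
and go to Step 1.

Points which are never reported get $\tilde\tau=\infty$. All queries are provided by Theorem 2.1 and Remark 2.1, with $b^0=g_i-A\varphi$, $b^1=r_i$ and accuracy $\delta/2$. Keeping $F$, $b^0$ and $b^1$ up to date takes $O(N+M)$ updates in all.

*Invariants.* We claim that $v$ never increases, and that at all times, including the intermediate values of $t$ in Step 3,

$$v\ge0,\qquad 0\le\varphi\le3\mu,\qquad Av=g(t)\ \text{ on }F,\qquad Av\ge g(t)-2\delta. \tag{2.9}$$

Initially $v=A^{-1}g_0$, so (2.9) holds and $v\le\kappa K$. Suppose the claim holds up to some Step 1. Then (2.7) is satisfied so far. By Lemma 2.3 we have $v\le3\mu$ on $Y$ and $wv\ge3/4$ on $F\setminus Y$.

Let $e$ be the change of $v$ in Step 2. It vanishes at the points frozen earlier, and $-2\delta\le e\le0$ on $Y$. On the new set $F$ it equals $G_FJ(e1_Y)$, so that $-C\kappa\delta\le e\le0$ there. For large $C_0$ this gives $w|e|\le1/4$, and hence $wv\ge1/2$ on $F$. The residual $Av-g(t)$ does not decrease at the points frozen earlier. At $x\in Y$ it was zero and becomes $(Ae)(x)\ge a_{xx}e(x)\ge-2\delta$.

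In Step 3 the function $v$ decreases by $\Delta G_Fr_i\ge0$. All terms of $q$ are nonnegative, so on $F$
$$w\,\Delta G_Fr_i\le\Delta q\le(1+\delta)/8\le1/4.$$
Thus $v$ remains positive on $F$. At the frozen points the residual does not decrease, because neither $v$ nor $g(t)$ increases. This proves the claim.

*Accuracy.* Write $g=g(t)$. By (2.9) and Lemma 1.1,

$$u(g)-2\kappa\delta\le u(g-2\delta)\le v=G_Fg+(\varphi-G_FA\varphi)\le u(g)+C\kappa\mu.$$

For large $C_0$ it follows that $|v-u(g)|_\infty\le\varepsilon/4$. A point query, or the stored value $\varphi(x)$, therefore yields the required interval. It also follows that $u(g)\le\varepsilon$ on $\Omega\setminus F$ and that $Au(g)-g=A(u(g)-v)<\varepsilon$ on $F$. By Lemma 1.1 (iii), the set $\tilde I(t)=\Omega\setminus F$ satisfies (1.7).

*Work.* There are at most $m$ passes with $\Delta=i+1-t$ and at most $8m$ passes with $\Delta=1/8$. In every other pass $\tilde q>1$, and
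$$\Delta q\ge(1-\delta)/8>\eta+2\delta,$$
since $\eta\le1/16$ and $\delta\le1/64$. So $\Lambda$ is opened in the following round. By Lemma 2.3 there are $O(M+NL^3)$ rounds, and the numbers of queries and updates are of the same order. ■

**Proof of Theorem 1.2:** Put $\mu=\varepsilon/(6\kappa)$ and $\delta=\min(\mu/8,\eta/4)$. Start with $F=\emptyset$ and $g=g_0$.

Step 1: Perform a round of the search with $V=\Omega\setminus F$ and slack $\lambda(F,g)+4\mu$.

Step 2: If points were reported, add them to $F$ and go to Step 1.

Step 3: Otherwise the load $g$ has been processed, and $\tilde I=\Omega\setminus F$. If there is another load, let it replace $g$ and go to Step 1.

For $b=g-4\mu1_{\Omega\setminus F}$ we have $G_Fb=G_Fg$, and the slack equals $-z$ on $V$. So Theorem 2.1 provides the queries.

We show by induction that all pairs $(F,g)$ are admissible and that (2.7) holds with $K_1=K+1$. As long as this is true, Lemma 2.3 gives $\lambda\le-\mu<0$ at the reported points and $\lambda>-3\mu$ at the remaining ones. By Lemma 1.3 (i), the next pair is admissible and its slack is not larger, whether it arises in Step 2 or in Step 3.

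In particular, the rounds for $g_0$ form a $3\mu$-run, and hence an $\varepsilon$-run. This proves (i). In Step 3, Lemma 1.3 (ii) applies with tolerance $3\mu$. It yields (ii), and together with Lemma 1.1 (ii) it gives $G_Fg\le u(g)\le G_Fg+\varepsilon/2$. Point queries then give the intervals.

There are at most $N+m+1$ rounds and $O(N+M)$ changes of $F$ and $b$. The bound on the work follows from Lemma 2.3 (iii). ■

## 3. Examples

We first return to the test problem of [15], the elastic-plastic torsion of a bar. Let $\Omega$ consist of the interior grid-points of a simply connected cross section in the unit square, with step-size $h=1/n$. Let $A$ be $h^2/4$ times the five-point approximation of the negative Laplacian. Then (1.1), (1.2) hold with $\rho=1$ and $\alpha=1/4$. Let $\Psi$ be the distance to the boundary. For a twist $\Theta$ per unit length, the discrete stress potential $U_\Theta$ solves

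$$\max\big(AU_\Theta-\tfrac12h^2\Theta,\ U_\Theta-\Psi\big)=0.$$

Thus $\Psi-U_\Theta=u(A\Psi-\frac12h^2\Theta)$, and the coincidence set is the plastic region. As $\Theta$ grows, the load decreases at the rate $h^2/2$ at every point. Theorem 1.1 and Corollary 1.1 (i), applied with the tolerance $h^2\varepsilon/2$, give the following result.

**Corollary 3.1:** *Let $\Theta_{\max}\ge1$ and $0<\varepsilon<1$. Let $\Theta(x)$ be the least twist in $[0,\Theta_{\max}]$ at which $x$ is plastic, and $\Theta(x)=\Theta_{\max}$ if there is none. All numbers $\Theta(x)$ can be computed with error at most $\varepsilon$ in $O\big(N\log^{17}(N\Theta_{\max}/\varepsilon)\big)$ operations. Afterwards, for any $x$ and any $\Theta\in[0,\Theta_{\max}]$, the value $U_\Theta(x)$ is enclosed in an interval of length $\varepsilon$ in $O\big(\log^{15}(N\Theta_{\max}/\varepsilon)\big)$ operations.*

**Remark 3.1:** Hele-Shaw flow with injection leads to obstacle problems whose load increases with time [9]. For a constant injection rate, Theorem 1.1 with time reversed encloses all discrete fluid regions in the sense of (1.7). If amounts of fluid are injected at points which are chosen during the process, Theorem 1.2 applies.

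For a single load, nearly linear work is possible on arbitrary graphs [4]. Our last example indicates that the contact times are harder, even for well-conditioned matrices. The idea of reading off triangles from a Neumann series is taken from [18].

**Theorem 3.1:** *Let a simple graph with $q$ vertices, none of them isolated, and $e$ edges be given. In $O(e)$ operations one can construct a symmetric M-matrix with unit diagonal, $O(e)$ nonzero entries and spectrum in $[1/2,3/2]$, together with loads $f+(1-t)r$ satisfying $|f|_\infty,|r|_\infty=O(q)$ and $r\ge q^{-24}$, with the following property. For sufficiently large $q$, the contact times in $[0,1]$, known up to $q^{-10}$, yield the number of triangles through every vertex in $O(q\log q)$ further operations.*

**Proof:** Let $W$ be the adjacency matrix of the graph, and put $\beta=q^{-8}$. For each vertex $j\in\{1,\dots,q\}$ we take unknowns $a_j,b_j,c_j$ and $p_{j,k}$, $k\in\{-1,0,1\}$. For each ordered pair $(i,j)$ of adjacent vertices we join $a_i$ to $b_j$, $b_i$ to $c_j$, and $c_i$ to the three $p_{j,k}$. Let $\Gamma$ be the resulting adjacency matrix and $A=\mathrm{Id}-\beta\Gamma$. All degrees are at most $4q$, which gives the bound on the spectrum.

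With $s=q+2-(q+3)t\in[-1,q+2]$, let the loads at $a_j,b_j,c_j,p_{j,k}$ be
$$s-j,\qquad \beta^2s,\qquad \beta^3s,\qquad \beta^2(s-j-k).$$
The solution satisfies $u=(g+\beta\Gamma u)^+$. Divide its values at the four kinds of unknowns by $1,\beta,\beta^2,\beta^2$ and call the result $y$. With sums over the neighbours of the indicated kind,

$$\begin{aligned}
y(a_j)&=\big(s-j+\beta^2\textstyle\sum y(b)\big)^+, &\quad y(b_j)&=\big(\beta s+\textstyle\sum y(a)+\beta^2\sum y(c)\big)^+,\\
y(c_j)&=\big(\beta s+\textstyle\sum y(b)+\beta\sum y(p)\big)^+, &\quad y(p_{j,k})&=\big(s-j-k+\beta\textstyle\sum y(c)\big)^+.
\end{aligned}$$

Successive substitution gives $|y|_\infty\le O(q^3)+O(\beta q^3)|y|_\infty$, so that $|y|_\infty=O(q^3)$. Substituting once more, we find that the sum in the equation for $p_{i,k}$ equals $P_i(s)+O(\beta q^5)$, where

$$P_i(s)=\sum_j(W^3)_{ij}\,(s-j)^+.$$

The contact time of $p_{i,k}$ corresponds to the value $s_{i,k}$ at which the bracket in its equation vanishes. Thus $s_{i,k}=i+k+O(\beta q^4)$, which lies in $[-1,q+2]$. Since $P_i$ has Lipschitz constant at most $q^3$, it follows that
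$$s_{i,k}=i+k-\beta P_i(i+k)+O(\beta^2q^7).$$
The second difference of $(s-j)^+$ at $s=i$ is $1$ for $j=i$ and $0$ otherwise. Hence

$$s_{i,-1}-2s_{i,0}+s_{i,1}=-\beta\big((W^3)_{ii}+O(1/q)\big).$$

An error $q^{-10}$ in $t$ is an error $O(\beta/q)$ in $s$. So rounding recovers $(W^3)_{ii}$, which is twice the number of triangles through $i$. ■

An analogue of Theorem 1.1 for all sparse symmetric M-matrices would therefore count triangles in time nearly linear in $e$. For comparison, the bound in [1] is $O(e^{1.41})$.

## 4. Conclusion

For symmetric, uniformly elliptic M-matrices with bounded stencil on grids, the large step numbers of the two monotone active set schemes do not prevent nearly linear total work. The grid hierarchy confines the effect of each step to polylogarithmically many stored numbers, and the monotonicity that gives the two-sided bounds also locates the next step. In this way a complete monotone loading history is enclosed at a cost which exceeds that of reading the data only by logarithmic factors.

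These are complexity bounds in exact arithmetic. The powers of the logarithm are large and have not been optimized, and the algorithms have not been tested numerically. Histories which mix loading and unloading are not covered by the amortized bounds.
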